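# A topological criterion for the removal of redundant boundary conditions in DAE optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton operator of an optimal control problem with an index-two differential-algebraic equation (DAE) can be invertible only if the boundary conditions are independent of the algebraic equations. The natural conditions are redundant, and deleting some of them may admit wrong endpoints. We ask when a smooth boundary function can be both independent and exact, with the DAE left unchanged. For a holonomic multibody system with compact connected configuration manifold $Q$, a prescribed endpoint always has such a formulation. Periodicity has one if and only if the Euler characteristic of $Q$ vanishes. In the positive case we give a formula, which can be made polynomial for polynomial data, and a second formulation whose Jacobian has full rank for all positions near $Q$ and all velocities. In the negative case, which includes the spherical pendulum, every independent formulation accepts two different states of rest as periodic. For general state manifolds of finite type, dimension $n\ge3$ and homotopy dimension at most $n-2$, a single stable homotopy class decides the question. For terminal and periodic conditions, one additional scalar unknown always removes the obstruction.

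**Keywords** Optimal control · Differential-algebraic equations · Boundary conditions · Semi-smooth Newton method · Euler characteristic

**Mathematics Subject Classification (2020)** 49M15 · 34A09 · 70E55 · 57R25

## 1 Introduction

A differential-algebraic equation (DAE) confines its state to a manifold and describes it by more coordinates than the dimension of that manifold. We consider semi-explicit systems

$$x'=f(x,y,u),\qquad 0=g(x), \tag{1}$$

with $x\in\mathbb R^{n_x}$ and $y,g(x)\in\mathbb R^{n_y}$. We assume index two, that is, $g'f'_y$ is non-singular wherever $g=0$. Every solution stays in one connected component $\mathcal M$ of $g^{-1}(0)$, which we fix. It is a manifold of dimension $n=n_x-n_y\ge1$. All data and boundary functions are smooth, meaning $C^\infty$.

The standard example is a multibody system in the form of Gear, Leimkuhler and Gupta [6]:

$$\begin{aligned} q'&=v-G'(q)^\top y_2, & 0&=G(q),\\ M(q)v'&=\mathcal F(q,v,u)-G'(q)^\top y_1,\qquad & 0&=G'(q)v.\end{aligned} \tag{2}$$

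Here $q\in\mathbb R^{n_q}$, the mass matrix $M$ is symmetric positive definite, and $G'$ has full row rank on $G^{-1}(0)$. The configuration manifold $Q$ is a component of $G^{-1}(0)$, of dimension $d\ge1$. The state manifold is its tangent bundle, so $\mathcal M=TQ$ and $n=2d$.

The optimal control problem (OCP) reads

$$\text{Minimize }\int_0^1 f_0(x,y,u)\,dt\quad\text{s.t.}\quad (1),\quad c(x,y,u)\le0,\quad \psi(x(0),x(1))=0.$$

Our subject is the choice of $\psi$. Suppose that it has to express the condition

$$x(1)=\Phi(x(0)) \tag{3}$$

for a given smooth map $\Phi:\mathcal M\to\mathcal M$. A constant $\Phi$ prescribes the final state, and the identity gives periodicity. Other maps give periodicity up to a symmetry or an impact.

Gerdts and Kunkel [7] solve OCP by a semi-smooth Newton method, see also Chen and Gerdts [5]. The pendulum example in [7] displays two different defects of boundary conditions, one at each end. At the initial time all four state components are prescribed. This is correct but redundant, and a regularization of the Newton equation is introduced to cope with it. At the final time only the horizontal position and velocity are set to zero. These conditions are independent, but the upright position satisfies them as well as the hanging one. This raises the following question.

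*Can $\psi$ be chosen so that it has neither defect?*

Redundancy itself has received much attention. Solvers for degenerate constraints are treated in Izmailov and Solodov [11], and Weigl and Schiela [20] develop a Lagrange-Newton method directly on manifolds. The closest work in optimal control is Gros and Zanon [8]. They restore linear independence in periodic problems with invariants, for instance by projecting the periodicity conditions or by stabilizing the invariants. Projection preserves the feasible set locally, and stabilization changes the equations of motion off the manifold. Muñoz-Almaraz et al. [17] add unfolding parameters to compute periodic orbits of conservative systems. We know of no result that decides whether a change of $\psi$ alone can succeed globally.

In topology, regular zero sets are called complete intersections, compare Bochnak and Kucharz [4]. Pragacz et al. [18] ask when the diagonal of a variety or of a closed manifold is the zero set of a section of some vector bundle. In our problem the bundle must be trivial, which rules out closed manifolds, and the positive results use the non-compact velocity directions. The obstruction we find also differs from that of Bhat and Bernstein [3] to global stabilization, which is present for every compact $Q$.

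For system (2) with compact $Q$, a prescribed endpoint can always be expressed without either defect. For periodicity there are three cases, where $\chi$ denotes the Euler characteristic.

| Configuration manifold | Exact and independent periodicity conditions |
|---|---|
| $Q$ parallelizable | exist in the separated form $a(x(1))-a(x(0))=0$ |
| $\chi(Q)=0$, $Q$ not parallelizable | exist, but none is separated |
| $\chi(Q)\ne0$ | do not exist |

Section 2 defines the two properties and relates independence to the Newton operator. Section 3 proves the results for multibody systems. Section 4 gives a necessary condition for general state manifolds of finite type and shows that it is sufficient under a dimension restriction. Section 5 treats additional unknowns and examples. The topological tools are classical and are cited where they are used.

## 2 Independent Boundary Conditions and Non-Singularity

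Let $\mathcal N\subset\mathcal M\times\mathcal M$ be the graph of $\Phi$, and put

$$B(x_0,x_1):=\begin{pmatrix} g'(x_0)&0\\0&g'(x_1)\\ \psi'_{x_0}&\psi'_{x_1}\end{pmatrix}. \tag{4}$$

**Definition 1** A smooth function $\psi:\mathbb R^{n_x}\times\mathbb R^{n_x}\to\mathbb R^n$ is an *independent formulation* of (3) if, on $\mathcal N$, it vanishes and $B$ has full row rank. Its zeros in $(\mathcal M\times\mathcal M)\setminus\mathcal N$ are called *spurious* and form the set $\mathcal S$. The formulation is *exact* if $\mathcal S=\emptyset$.

The number of components is forced, since $\mathcal N$ has codimension $n$. On $\mathcal N$, the rank condition says that $\psi'_{x_1}:T_{x_1}\mathcal M\to\mathbb R^n$ is bijective. By the implicit function theorem, a neighborhood of $\mathcal N$ contains no spurious zero. Hence $\mathcal S$ is closed. It suffices to construct $\psi$ on $\mathcal M\times\mathcal M$, because smooth functions extend from closed submanifolds.

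We recall the equation $F(z)=0$ solved in [7]. The unknown is $z=(x,y,u,\lambda_f,\lambda_g,\eta,\zeta,\sigma)$, and the Hamilton function is $H=f_0+\lambda_f^\top f+\lambda_g^\top g'f+\eta^\top c$. The smooth part $F_1$ of $F$ consists of the primal residuals

$$x'-f,\qquad g(x),\qquad \psi(x(0),x(1)) \tag{5}$$

and the dual residuals

$$\begin{gathered}\lambda_f'+H_x'^\top,\qquad H_y'^\top,\qquad H_u'^\top,\\ \lambda_f(0)+\psi_{x_0}'^\top\sigma+g'(x(0))^\top\zeta,\qquad \lambda_f(1)-\psi_{x_1}'^\top\sigma.\end{gathered} \tag{6}$$

The remaining part applies the Fischer-Burmeister function to the pairs $(-c_i,\eta_i)$. A Newton operator has the form $V=(F_1'(z),V_2)$, where $V_2$ is a pointwise linearization of this remaining part and involves only $(x,y,u,\eta)$. For $V$, the components $x$, $\lambda_f$ and $g(x)$ are measured in $W^{1,r}$ and all other functions in $L^r$, with $1\le r\le\infty$.

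The first lemma shows that independence is necessary, and that invertibility at a solution does not depend on which independent formulation is used.

**Lemma 1**

*(a) For any boundary function, if a Newton operator at $z$ is surjective, then $B(x(0),x(1))$ has full row rank.*

*(b) Let $\psi$ and $\tilde\psi$ be independent formulations with associated maps $F$ and $\tilde F$. Let $z$ be a zero of $F$ with endpoints in $\mathcal N$. Then $\tilde F$ has a zero $\tilde z$ with the same $(x,y,u,\eta)$. For the same $V_2$, the Newton operator at $\tilde z$ is invertible if and only if the one at $z$ is.*

*Proof* (a) Surjectivity allows us to prescribe both the function $g'(x)\delta x\in W^{1,r}$ and the vector $\psi'_{x_0}\delta x(0)+\psi'_{x_1}\delta x(1)$. The values of that function at $0$ and $1$ are arbitrary, so $B$ is onto.

(b) Near the endpoints of $z$, the map $(g(x_0),g(x_1),\psi)$ is a submersion with zero set $\mathcal N$. Hadamard's lemma gives smooth matrices $A,A_0,A_1$ with

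$$\tilde\psi=A\psi+A_0\,g(x_0)+A_1\,g(x_1).$$

The matrix $A$ is invertible there because $\tilde\psi$ is independent. Define an invertible substitution $z=\Lambda(\tilde z)$ by keeping $(x,y,u,\eta)$ and setting, with $\gamma=A_1^\top\tilde\sigma$,

$$\sigma=A^\top\tilde\sigma,\quad \lambda_f=\tilde\lambda_f-g'(x)^\top\gamma,\quad \lambda_g=\tilde\lambda_g+\gamma,\quad \zeta=\tilde\zeta+\gamma+A_0^\top\tilde\sigma .$$

It leaves $H'_y$ and $H'_u$ unchanged. The two adjoint residuals differ by $\sum_i\gamma_ig_i''(x)(x'-f)$. The last two residuals in (6) differ by multiples of $\psi$, $g(x(0))$ and $g(x(1))$. Thus $\tilde F_1(\tilde z)=L(\tilde z)F_1(\Lambda(\tilde z))$ with an invertible block triangular operator $L$. Differentiation at a zero yields $\tilde V=\operatorname{diag}(L,I)\,V\Lambda'$. ∎

*Remark 1* The regularization in [7] tests the matrix (4) without its second block row. For $\psi=x_1-x_0$ this smaller matrix has full row rank wherever $g'(x_0)$ has, so the test does not respond. However, $B$ is rank deficient whenever $x_0=x_1$, and this equality holds after every full Newton step. Periodic problems therefore need a different formulation or a different regularization.

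The constructions below rest on two standard facts.

**Lemma 2** *Let $\mathcal R\subset\mathbb R^m$ be a connected component, of positive dimension, of a regular level set. Let $P(x)$ be the orthogonal projector onto $T_x\mathcal R$.*

*(a) The bundles $T\mathcal R\oplus\mathbb R$ and $T\mathcal R\oplus T\mathcal R$ are trivial. If $\mathcal R$ is not compact, $T\mathcal R$ is trivial.*

*(b) There is a smooth function $\delta>0$ on $\mathcal R$, constant if $\mathcal R$ is compact, such that for distinct $x,\bar x\in\mathcal R$*

$$P(x)(\bar x-x)=0\quad\Longrightarrow\quad\|\bar x-x\|\ge\delta(x).$$

*Proof* (a) The gradients of the defining equations trivialize the normal bundle. So $T\mathcal R$ is stably trivial, that is, trivial after adding a trivial bundle. A stably trivial bundle over a complex of dimension less than its rank is trivial, see Kervaire and Milnor [15], Lemma 3.5. A non-compact connected manifold has the homotopy type of a complex of smaller dimension. All three assertions follow.

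(b) For $x$ in a compact subset of $\mathcal R$ and all $\bar x\in\mathcal R$ we have $\|(I-P(x))(\bar x-x)\|\le C\|\bar x-x\|^2$. This follows from Taylor's formula for nearby points and is trivial for distant ones. Hence $\delta=1/C$ works locally, and a partition of unity gives a global $\delta$. ∎

## 3 Exact Formulations for Mechanical Multibody Systems

In this section $\mathcal M=TQ$ with $Q$ compact and connected, and $P(q)$ projects onto $T_qQ$. We assume that the final position depends only on the initial position:

$$\Phi(q,v)=(\phi(q),w(q,v)). \tag{7}$$

The manifold $Q$ is orientable, so $\phi:Q\to Q$ has a mapping degree. It is $0$ for a prescribed endpoint and $1$ for periodicity.

The bundle $\phi^*TQ$, whose fibre at $q$ is $T_{\phi(q)}Q$, has Euler number $\deg\phi\cdot\chi(Q)$. This number is the signed count of the zeros of any section with non-degenerate zeros. It vanishes if and only if there is a section without zeros, see Hirsch [10], Chapter 5.

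**Theorem 1** *Let $Q$ be compact and connected, and let $\Phi$ have the form (7).*

*(a) If $\deg\phi\cdot\chi(Q)=0$, then (3) has an exact independent formulation. It can be chosen polynomial if $G$ and $\Phi$ are polynomial.*

*(b) If $\deg\phi\cdot\chi(Q)\ne0$, then every independent formulation has a spurious zero of the form $((q_0,0),(q_1,0))$.*

*Proof* (a) By Lemma 2 there is a smooth matrix $E(q)\in\mathbb R^{2n_q\times2d}$ whose columns form a basis of $T_qQ\times T_qQ$. Let $\delta$ be the constant of Lemma 2(b) for $Q$. Since the Euler number vanishes, there is a smooth $X:Q\to\mathbb R^{n_q}$ with $\|P(\phi(q))X(q)\|\ge1$. Write $(\Delta q,\Delta v)=x_1-\Phi(x_0)$ and define

$$\psi(x_0,x_1):=E(\phi(q_0))^\top\begin{pmatrix}\Delta q\\ \Delta v+\delta^{-2}\|\Delta q\|^2\,(1+\|\Delta v\|^2)\,X(q_0)\end{pmatrix}. \tag{8}$$

With $P=P(\phi(q_0))$, the equation $\psi=0$ means

$$P\Delta q=0,\qquad P\Delta v=-\delta^{-2}\|\Delta q\|^2(1+\|\Delta v\|^2)\,PX(q_0).$$

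If $\Delta q\ne0$, the first equation gives $\|\Delta q\|\ge\delta$. The second then gives $\|\Delta v\|\ge1+\|\Delta v\|^2$, which is impossible. So $\Delta q=0$. Both velocities now lie in the same tangent space, and $\Delta v=P\Delta v=0$. Thus the zero set is $\mathcal N$.

On $\mathcal N$ we have $\psi'_{x_1}=E^\top$. Let $(a,b)\in T_{x_1}\mathcal M$ lie in its kernel, so that $Pa=Pb=0$. Tangency means $G'a=0$ and $G'b+G''(a,v_1)=0$. The first relation gives $a=Pa=0$, and the second then gives $b=Pb=0$. This proves independence.

If $G$ is polynomial, so is $\tilde P:=\det(G'G'^\top)P$. Replace $E$ by $\operatorname{diag}(\tilde P,\tilde P)\tilde E$, where $\tilde E$ is a polynomial matrix uniformly close to $E$ on $Q$. Replace $X$ by a polynomial uniformly close to $2X$. The properties used above persist, and (8) becomes polynomial.

(b) Let $\iota:Q\times Q\to\mathcal M\times\mathcal M$ be the inclusion of the pairs of states of rest. We compute the oriented intersection number $I$ of $\iota$ with the closed connected submanifold $\mathcal N$ in two ways.

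First, choose a section $s$ of $\phi^*TQ$ with non-degenerate zeros. Scaling the velocities shows that $\iota$ is homotopic to

$$(q_0,q_1)\mapsto\Big((q_0,0),\ \big(q_1,\,P(q_1)(w(q_0,0)+s(q_0))\big)\Big).$$

This map meets $\mathcal N$ exactly where $q_1=\phi(q_0)$ and $s(q_0)=0$. In oriented local coordinates, $\mathcal N$ is defined and consistently co-oriented by $(q_1-\phi(q_0),\,v_1-w)=0$. Use $(q_1-\phi(q_0),q_0)$ as coordinates on $Q\times Q$. At an intersection point, the Jacobian of the defining equations along the map is block triangular, with the identity and $s'(q_0)$ on the diagonal. Therefore

$$I=\pm\sum_{s(q_0)=0}\operatorname{sign}\det s'(q_0)=\pm\deg\phi\cdot\chi(Q)\ne0 .$$

Now let $\psi$ be independent, and suppose that $\iota$ misses $\mathcal S$. Since $\mathcal S$ is closed, a small perturbation $\tilde\iota$ of $\iota$ is transverse to $\mathcal N$ and still misses $\mathcal S$. The zeros of $\psi\circ\tilde\iota$ are then precisely the intersections with $\mathcal N$, and they are non-degenerate. The derivative of $\psi$ co-orients $\mathcal N$, so the signed count of these zeros is $\pm I$. But a map from a closed oriented $2d$-manifold to $\mathbb R^{2d}$ has degree zero. Hence $I=0$, a contradiction. ∎

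*Remark 2* The equation $P\Delta q=0$ does admit wrong positions. Formula (8) makes the velocity equations unsolvable at those positions. For constant $\Phi$ one can take $X$ constant, and then $\psi$ depends on $x_1$ only. Two such functions give exact independent conditions for any point-to-point problem. If $Q$ is connected but not compact, $TQ$ is trivial, and (8) works for every $\phi$ with $\delta=\delta(\phi(q_0))$.

Spurious zeros affect the optimization problem itself.

**Corollary 1** *In the situation of Theorem 1(b), assume the following.*

*(i) The mass matrix is constant, and $c\le0$ is equivalent to $u\in U$ for a compact convex set $U$. The force $\mathcal F$ is affine in $u$ and bounded on $\mathcal M\times U$.*

*(ii) The function $f_0=f_0(q,v,u)$ is convex in $u$ and tends to $\infty$ as $\|v\|\to\infty$, uniformly on $Q\times U$.*

*(iii) Any two states of rest can be joined on $[0,1]$ by a solution of (2) with controls in $U$.*

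*Then, for every independent formulation $\psi$, OCP has a local minimizer that violates (3).*

*Proof* We minimize over the admissible trajectories with endpoints in $\mathcal S$. Such trajectories exist by Theorem 1(b) and (iii). Along solutions, $y_2=0$ and $(v^\top Mv)'=2v^\top\mathcal F$. So $(v^\top Mv)^{1/2}$ varies by at most a fixed constant on $[0,1]$. By (ii), a minimizing sequence has uniformly bounded velocities.

Eliminating $y_1$ gives an ODE on $\mathcal M$ that is affine in $u$. Along a subsequence, the states converge uniformly and the controls weakly-$*$ to a solution. Its endpoints lie in the closed set $\mathcal S$, and it attains the infimum by convexity in $u$. Since $\mathcal N$ is closed, every feasible trajectory uniformly close to it also has its endpoints in $\mathcal S$. Hence it is a local minimizer of OCP. ∎

Newton iterates are usually infeasible, and Lemma 1(a) applies to them too. Requiring full rank at such points leads to no further obstruction, as long as the positions stay near $Q$.

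**Theorem 2** *In the situation of Theorem 1(a), there are a neighborhood $\Omega\subset\mathbb R^{n_q}$ of $Q$ and an exact independent formulation such that $B(x_0,x_1)$ has full row rank for all $x_0,x_1\in\Omega\times\mathbb R^{n_q}$.*

*Proof* We first construct a submersion $\mathcal M\times\mathcal M\to\mathbb R^{2d}$ with zero set $\mathcal N$. The diffeomorphism that replaces $v_1$ by $v_1-P(q_1)w(x_0)$ reduces this task to the case $w=0$.

Let $\psi$ be given by (8), and put $\rho=\|x_1-\Phi(x_0)\|$. For an affine map $\ell:\mathbb R^{2n_x}\to\mathbb R^{2d}$ let

$$\psi_\ell:=\psi+\rho^2\ell .$$

On the compact set $K=\{\|v_0\|,\|v_1\|\le1\}\subset\mathcal M\times\mathcal M$, exactness and independence give $\|\psi\|\ge\alpha\rho$ for some $\alpha>0$. For small $\ell$, the function $\psi_\ell$ therefore has no spurious zero in $K$. On $\mathcal N$ its derivative equals that of $\psi$.

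Consider the $2d$-dimensional manifold $Z=\iota(Q\times Q)\setminus\mathcal N$. For each $p\in Z$, the map

$$\ell\mapsto d\psi_\ell(p)\in\operatorname{Hom}\big(T_p(\mathcal M\times\mathcal M),\mathbb R^{2d}\big)$$

is affine and onto, as the maps $\ell$ with $\ell(p)=0$ show. The $2d\times4d$ matrices of rank $j<2d$ form a manifold of codimension

$$(2d-j)(4d-j)\ge2d+1>\dim Z .$$

By parametric transversality ([10], Chapter 3), for almost every $\ell$ the derivative $d\psi_\ell$ is onto at all points of $Z$. Fix a small $\ell$ with this property. Then $\psi_\ell$ is a submersion along the compact set $\iota(Q\times Q)$, and hence on $\{\|v_0\|,\|v_1\|<\varepsilon\}$ for some $\varepsilon\in(0,1]$.

The map $\beta(q,v)=(q,\varepsilon v/\sqrt{1+\|v\|^2})$ is a diffeomorphism of $\mathcal M$ onto $\{\|v\|<\varepsilon\}$. Since $w=0$, we have $(\beta(x_0),\beta(x_1))\in\mathcal N$ if and only if $(x_0,x_1)\in\mathcal N$. Thus $\hat\psi(x_0,x_1)=\psi_\ell(\beta(x_0),\beta(x_1))$ is the required submersion.

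It remains to extend such a submersion $\hat\psi$, now for general $w$. Let $\Pi$ be the nearest-point projection onto $Q$, and put $R(q,v)=(\Pi(q),P(\Pi(q))v)$. A vector $(a,b)$ in the kernel of $(g',R')$ satisfies $G'(q)a=0$ and $\Pi'(q)a=0$. For $q$ near $Q$ this forces $a=0$. Then $G'(q)b=0$ and $P(\Pi(q))b=0$, which forces $b=0$. Neither implication involves $v$.

So $(g,R)$ is a local diffeomorphism from $\Omega\times\mathbb R^{n_q}$ to $\mathbb R^{n_y}\times\mathcal M$ for some neighborhood $\Omega$. The function $\hat\psi(R(x_0),R(x_1))$ has the asserted properties. After shrinking $\Omega$, a cut-off in the positions defines it everywhere. ∎

*Remark 3* Theorem 2 gives no uniform lower bound for the singular values of $B$ at large velocities. Moreover, full rank of $B$ removes only one cause of singular Newton operators. The remaining regularity assumptions of [7] are still needed.

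The coupling of the two endpoints in (8) cannot always be avoided. The topological fact behind the next proposition is classical, compare Kervaire [14] for spheres. We include the argument.

**Proposition 1** *Let $Q$ be compact and connected. Periodicity has an exact independent formulation of the separated form $\psi=a(x_1)-b(x_0)$ if and only if $Q$ is parallelizable, that is, $TQ$ is trivial.*

*Proof* Vanishing on the diagonal forces $a=b$ on $\mathcal M$. Independence and exactness then say that $a:TQ\to\mathbb R^{2d}$ is an injective local diffeomorphism. By the tubular neighborhood theorem, such a map exists if and only if $Q$ embeds in $\mathbb R^{2d}$ with normal bundle isomorphic to $TQ$. Embeddings in $\mathbb R^{2d}$ exist by Whitney [21]. It therefore suffices to show that the normal bundle $\nu$ of every such embedding is trivial. This is clear for $d=1$, so let $d\ge2$.

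The bundle $\nu$ is stably trivial, so its classifying map lifts to the $(d-1)$-connected space $O/O(d)$. Up to homotopy, the lift factors through the degree-one map $Q\to S^d$ that collapses the complement of a disc. Thus $\nu$ is the pull-back of a stably trivial bundle $\xi$ of rank $d$ over $S^d$.

Such bundles form the subgroup of $\pi_{d-1}(SO(d))$ generated by $TS^d$. The Thom space of $\xi$ is $S^d\cup_{J\xi}e^{2d}$, and $J(TS^d)$ is the Whitehead square of the identity of $S^d$, up to sign, see James and Whitehead [12]. Both $TS^d$ and this square have infinite order for even $d$, vanish for $d=3,7$, and have order two otherwise, see Adams [1]. Hence $J$ is injective on this subgroup.

The collapse of $S^{2d}$ onto the Thom space of $\nu$, followed by the map to the Thom space of $\xi$, has degree one on the top cell. So the attaching map $J\xi$ is null-homotopic, and $\xi$ and $\nu$ are trivial. ∎

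## 4 General Index-Two Systems

We return to an arbitrary state manifold $\mathcal M$ and an arbitrary smooth $\Phi$. We say that $\mathcal M$ is of *finite type* if it is diffeomorphic to the interior of a compact manifold with possibly empty boundary. This holds whenever $g$ is polynomial.

Let $\mathcal M^+$ be the one-point compactification, based at $\infty$, and let $\mathcal M_+$ be $\mathcal M$ with a disjoint base point. Then $\Phi$ induces a based map $\Phi^+:\mathcal M_+\to\mathcal M^+$. It is called *stably null* if some iterated suspension of it is null-homotopic. Informally, the targets can then be deformed to infinity after suspension. Stable homotopy is a familiar source of complete obstructions in intersection problems, see Klein and Williams [16].

**Theorem 3** *Let $\mathcal M$ be connected and of finite type.*

*(a) If (3) has an exact independent formulation, then $\mathcal M$ is not compact and $\Phi^+$ is stably null.*

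*(b) Let $n\ge3$, and let $\mathcal M$ have the homotopy type of a complex of dimension at most $n-2$. If $\Phi^+$ is stably null, then (3) has an exact independent formulation.*

The homotopy assumption in (b) holds for every vector bundle of rank at least two over a compact manifold. It therefore covers mechanical systems with linear nonholonomic constraints and at least two free velocity directions.

*Proof* If $\mathcal M$ were compact in (a), the map $\psi(x_0,\cdot):\mathcal M\to\mathbb R^n$ would have exactly one zero, which is non-degenerate. This is impossible for a map of degree zero. The assumption in (b) also excludes compact $\mathcal M$. So Lemma 2 provides a smooth basis $E(x)$ of $T_x\mathcal M$.

Choose a small smooth function $\varepsilon>0$ and a closed tubular neighborhood $\{x_1\in D(x)\}$ of the diagonal such that

$$\xi(x,x_1)=E(x)^\top(x_1-x)/\varepsilon(x)$$

maps each disc $D(x)$ diffeomorphically onto the unit ball $D^n$. Put

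$$Y=\mathcal M\times\mathcal M,\qquad \mathcal T=\{x_1\in D(\Phi(x_0))\},\qquad \mathcal C=Y\setminus\operatorname{int}\mathcal T .$$

On $\mathcal T$ we use the coordinates $(x_0,\xi)\in\mathcal M\times D^n$. Let $\tau:\partial\mathcal T\to S^{n-1}$ be the projection to $\xi$.

*Step 1. An exact independent formulation exists if and only if $\tau$ extends to a map $\mathcal C\to S^{n-1}$.*

Given an extension, combine it with $\xi$ on $\mathcal T$. Smoothing away from $\mathcal N$, without creating zeros, gives the formulation. Conversely, let $\psi$ be exact and independent. After multiplication by $\psi'_\xi(x_0,0)^{-1}$ we may assume $\psi'_\xi(x_0,0)=I$. Then $\psi(x_0,t\xi)/t$, extended continuously to $t=0$, is a homotopy without zeros on $\partial\mathcal T$ from $\tau$ to $\psi$. The map $\psi/\|\psi\|$ is defined on all of $\mathcal C$, so $\tau$ extends by the homotopy extension property.

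*Step 2. The stable extension problem.*

Let $\pi^*$ denote stable cohomotopy, and let $\kappa\in\pi^n(Y)$ be the class of the map $Y\to D^n/S^{n-1}$ that equals $\xi$ on $\mathcal T$ and is constant on $\mathcal C$. We claim that $\kappa=0$ if and only if $\tau$ extends to a map from $\mathcal C$ to $W:=\Omega^\infty\Sigma^\infty S^{n-1}$.

By the exact sequence of the pair, such an extension exists if and only if the coboundary $\omega\in\pi^n(\mathcal C,\partial\mathcal T)$ of $[\tau]$ vanishes. The map $(x_0,x_1)\mapsto(x_0,\Phi(x_0))$ retracts $Y$ onto $\mathcal N\simeq\mathcal T$. Consequently, for every cohomology theory $h^*$,

$$h^*(\mathcal C,\partial\mathcal T)\cong h^*(Y,\mathcal T)\longrightarrow h^*(Y)\quad\text{is injective.} \tag{9}$$

Extend $\xi$ from $\mathcal T$ to a continuous map $Y\to D^n$, and pull back the generator of $\pi^n(D^n,S^{n-1})$. This gives an element of

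$$\pi^n(Y,\partial\mathcal T)=\pi^n(\mathcal T,\partial\mathcal T)\oplus\pi^n(\mathcal C,\partial\mathcal T).$$

Its first component maps to $\kappa$ in $\pi^n(Y)$, and its second component is $\omega$. The whole element maps to zero, since $\pi^n(D^n)=0$. Thus $\omega$ maps to $-\kappa$, and (9) proves the claim.

*Step 3. Identification of $\kappa$.*

The collapse onto the tubular neighborhood of the diagonal defines a map $\mu:\mathcal M^+\wedge\mathcal M_+\to S^n$. By Atiyah duality [2] for parallelized manifolds of finite type, $\mu$ is a Spanier-Whitehead duality. That is, for every finite based complex $K$, the assignment $h\mapsto\mu\circ(h\wedge\mathrm{id})$ is an isomorphism from the stable classes $K\to\mathcal M^+$ onto the stable classes $K\wedge\mathcal M_+\to S^n$.

Take $K\simeq\mathcal M_+$. By construction, $\kappa$ is the class of $\mu\circ(\Phi^+\wedge\mathrm{id})$. Hence $\kappa=0$ if and only if $\Phi^+$ is stably null. Steps 1 to 3 prove (a).

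*Step 4. Return to the sphere.*

Under the assumptions of (b), Steps 2 and 3 extend $\tau$ to a map $\mathcal C\to W$. The obstructions to deforming it into $S^{n-1}$, relative to $\partial\mathcal T$, lie in

$$H^i\big(\mathcal C,\partial\mathcal T;\pi_i(W,S^{n-1})\big),$$

see Hatcher [9], Section 4.3. The coefficients are untwisted because $n\ge3$. They vanish for $i\le2n-3$ by the Freudenthal suspension theorem. For $i>2n-4$ the cohomology vanishes by (9), since $Y$ has the homotopy type of a complex of dimension at most $2n-4$. So $\tau$ extends into $S^{n-1}$, and Step 1 gives (b). ∎

## 5 Computational Issues and Examples

If no exact independent formulation exists, one may add unknown parameters $p\in\mathbb R^k$, modelled as states with $p'=0$. The idea is related to the unfolding parameters of [17], but here $p$ enters only the boundary conditions. With parameters the question can be answered for arbitrary boundary manifolds.

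**Proposition 2** *Let $\mathcal N$ be any submanifold of $\mathcal M\times\mathcal M$ that is closed as a subset. The following are equivalent.*

*(i) For some $k$ there is a smooth function $\psi$ on $\mathcal M\times\mathcal M\times\mathbb R^k$ that has $0$ as a regular value and whose zero set projects diffeomorphically onto $\mathcal N$.*

*(ii) The tangent bundle of $\mathcal N$ is stably trivial.*

*For condition (3), statement (i) always holds with $k=1$.*

*Proof* Under (i), the zero set has trivial normal bundle in a manifold with stably trivial tangent bundle. This gives (ii).

Under (ii), the normal bundle of $\mathcal N\times\{0\}$ in $\mathcal M\times\mathcal M\times\mathbb R^{k-1}$ is trivial for large $k$. Normal coordinates and a cut-off give a smooth $\psi_0$ that vanishes on $\mathcal N\times\{0\}$ with surjective derivative. Its other zeros form a closed set. Choose a smooth function $\theta$ equal to $1$ on this set and to $0$ on $\mathcal N\times\{0\}$. Then $\psi=(\psi_0,\ p_k+\theta\,(1+p_k^2))$ satisfies (i).

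For (3), take a basis $E(x)$ of $T_x\mathcal M\times\mathbb R$ and the function $\delta$ from Lemma 2. With $\hat x=\Phi(x_0)$ and $\Delta x=x_1-\hat x$, put

$$\psi=E(\hat x)^\top\begin{pmatrix}\Delta x\\ p+\delta(\hat x)^{-2}\|\Delta x\|^2(1+p^2)\end{pmatrix}.$$

A zero with $\Delta x\ne0$ would satisfy $|p|\ge1+p^2$. Hence the zero set is $\mathcal N\times\{0\}$. There the derivative with respect to $(x_1,p)$ is $E^\top$, which is bijective on $T_{x_1}\mathcal M\times\mathbb R$. ∎

### 5.1 Planar pendulum

Write $q=(q_h,q_z)$ and $v=(v_h,v_z)$, with $\|q\|=1$ and $q^\top v=0$. The problem in [7] moves the pendulum from rest at $(1,0)$ to rest at $(0,-1)$. Its six boundary conditions can be replaced by the four linear conditions

$$\begin{aligned} q_h-q_z&=1, & q_z+v_z&=0 &&\text{at the initial time},\\ q_h-q_z&=1, & q_h+v_h&=0 &&\text{at the final time}.\end{aligned}$$

The line $q_h-q_z=1$ meets the circle at $(1,0)$, where $v_h=0$, and at $(0,-1)$, where $v_z=0$. In each row the second equation excludes the wrong point and forces rest at the right one. In the local coordinates $(q_z,v_z)$ and $(q_h,v_h)$, respectively, the Jacobians are triangular with diagonal entries $\pm1$. The conditions are thus independent, and the upright position is excluded.

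### 5.2 Rigid body and spherical pendulum

For a rigid body, $Q=SO(3)$ and $\chi(Q)=0$. Let $R_0,R_1$ be the attitudes and $\omega_0,\omega_1$ the body angular velocities at the two ends. Put $S=R_0^\top R_1$, and let $e$ be a fixed unit vector. Periodicity is expressed by the six polynomial equations

$$S_{ij}-S_{ji}=0\quad(i<j),\qquad (1+\operatorname{tr}S)(\omega_1-\omega_0)+(3-\operatorname{tr}S)\,e=0 .$$

The first three say that $S$ is the identity or a half-turn. At a half-turn, $\operatorname{tr}S=-1$, and the last three read $4e=0$. At $S=I$ they give $\omega_1=\omega_0$. On the diagonal, the linearization consists of the upper entries of $2\,\delta S$, with $\delta S$ skew-symmetric, and of $4(\delta\omega_1-\delta\omega_0)$. So the formulation is exact and independent.

If $S$ is instead required to be a half-turn about a free axis, then $\mathcal N\cong\mathcal M\times\mathbb{RP}^2\times\mathbb R^3$ is not orientable. By Proposition 2, no number of parameters gives a formulation of type (i).

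For the spherical pendulum, $Q=S^2$ and $\chi(Q)=2$. Any four independent periodicity conditions accept two different states of rest. Corollary 1 applies, for example, under gravity with a control force in a sufficiently large box in $\mathbb R^3$ and $f_0=\|x-x_d\|^2+\|u\|^2$ for a fixed $x_d$. Attaching a freely rotating rigid body to the tip removes the obstruction, since $\chi(S^2\times SO(3))=0$.

### 5.3 Closed planar chains

Consider $k\ge3$ unit rods joined in series between two fixed pivots at distance $l$, so that $d=k-2$. In terms of the rod angles, the configurations satisfy

$$\sum_i\sin\vartheta_i=0,\qquad\sum_i\cos\vartheta_i=l .$$

For $l$ slightly less than $k$, this is a level set near the non-degenerate maximum of $\sum\cos\vartheta_i$ on the hypersurface $\sum\sin\vartheta_i=0$. The Morse lemma gives $Q\cong S^{k-2}$.

By Theorem 1, this nearly taut chain has exact independent periodicity conditions if and only if $k$ is odd. Only $S^1$, $S^3$ and $S^7$ are parallelizable, so by Proposition 1 separated conditions exist if and only if $k\in\{3,5,9\}$. The chain with seven rods has exact independent conditions although its state manifold has no global minimal coordinates.

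For $k=4$ and $l=1$, the equilateral five-bar linkage, $Q$ is a surface of genus four, see Kapovich and Millson [13]. Here $\chi(Q)=-6$, and no exact independent periodicity conditions exist.

### 5.4 A nonholonomic system

The last example shows that homology does not suffice in Theorem 3. Three unit masses move in the plane with fixed moment of inertia and zero angular momentum. With $q,v,u\in\mathbb C^3$, $y_1\in\mathbb C$ and $y_2\in\mathbb R$, the system

$$q'=v-y_2q,\qquad v'=u-y_1q,\qquad 0=q^*q-1,\qquad 0=q^*v$$

is an index-two DAE. Its state manifold is a real vector bundle of rank four over $S^5$, and $\mathcal M^+$ is the Thom space of this bundle. We have $\chi(S^5)=0$. Moreover, $\mathcal M^+$ has reduced homology only in degrees $4$ and $9$, so $\Phi^+$ vanishes in reduced homology.

Nevertheless, periodicity has no exact independent formulation. The unit sphere bundle consists of the orthonormal pairs in $\mathbb C^3$ and is therefore $SU(3)$. For $\Phi=\mathrm{id}$, the map $\Phi^+$ is equivalent to the second arrow of the cofibre sequence

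$$SU(3)_+\longrightarrow S^5_+\longrightarrow\mathcal M^+ .$$

If it were stably null, the first arrow would have a stable section $s$. Then $s^*:H^5(SU(3);\mathbb Z_2)\to H^5(S^5;\mathbb Z_2)$ would be onto. But $H^5(SU(3);\mathbb Z_2)$ is generated by $Sq^2a$ for a class $a$ of degree three, see Steenrod and Epstein [19], Chapter IV. Since $H^3(S^5;\mathbb Z_2)=0$, we get $s^*Sq^2a=Sq^2s^*a=0$, a contradiction. Theorem 3(a) now gives the assertion.
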